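# Exactly Covariant Learning Rules from Finitely Many Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning rule is *covariant* if the functions that it produces do not depend on how they are parameterized. Thomas, Dann, and Brunskill showed how to make a broad class of learning rules covariant to first order. Later methods reach higher finite orders, or reach exact covariance by assuming that a nonlinear equation can be solved exactly. We show how to make the same class of rules *exactly* covariant in law, at positive step sizes, using almost surely finitely many evaluations of the parameterized function and its first derivative. For non-redundant representations, the permitted step sizes are the same for every $C^1$ reparameterization. The method adds noise that is smaller than any prescribed power of the step length. With a suitable noise level and a Lipschitz derivative, it needs only $1+o(1)$ expected evaluations per step as the step length goes to zero. We also prove that the noise cannot be removed, and that no nontrivial rule handles all redundant representations at once.

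## 1 Introduction

Suppose that two people train the same model on the same data with the same algorithm, but store the model in different coordinates. Ideally, nobody who sees only the learned functions could tell which coordinates were used.

As an example, consider fitting a zero-mean normal distribution to data with second moment $9$, starting from variance $4$. One natural gradient step [2] of size $\alpha$ on the log-likelihood gives the variance

$$4+5\alpha\quad\text{if }\sigma^2\text{ is stored},\qquad 4+5\alpha+\tfrac{25}{16}\alpha^2\quad\text{if }\sigma\text{ is stored}.$$

The results agree to first order, yet a single step reveals the parameterization. The main theorem of Thomas, Dann, and Brunskill [1] extends this first-order agreement to a class of rules that includes stochastic gradient, accelerated gradient, and temporal-difference methods. They call the construction *naturalization*.

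Several works address what remains. Martens [3] analyzes the discrepancy at finite step sizes, and van Oostrum, Müller, and Ay [4] prove first-order invariance for overparameterized models. Song, Song, and Ermon [5] obtain second-order invariance from midpoint steps and geodesic corrections, and Liu and Zhang [6] develop higher-order corrections for least squares. All of these methods leave a nonzero discrepancy. Exact invariance holds for the natural gradient flow, for steps along exact geodesics [5], and for steps defined by optimization problems over distributions [7, 8]. Those steps can be computed for special families, but in general they require the exact solution of a differential or nonlinear equation.

In this paper we remove the discrepancy with a finite computation that is never told the reparameterization. The idea is to aim at a very small ball of functions in place of a single function. A prescribed point cannot be hit with finitely many evaluations, but the uniform distribution on the ball can be sampled exactly. Exact simulation of diffusions [9] removes discretization error in a similar spirit. To our knowledge, this is the first general construction of exactly covariant learning rules from finitely many evaluations.

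We first define covariance in law, and show how to obtain it from a first-order covariant rule (Theorem 1). We then present the sampler that makes the update inexpensive without knowledge of any smoothness constant (Theorem 2). Finally, we prove that two natural strengthenings are impossible (Theorem 3), and discuss examples.

## 2 Notation and Definitions

Let $f:\mathcal X\times\Theta\to\mathbb R^k$ and $g:\mathcal X\times\Psi\to\mathbb R^k$ be parameterized functions, where $\Theta\subseteq\mathbb R^n$ and $\Psi\subseteq\mathbb R^m$ are open. Following [1], $g$ is *congruent* to $f$ if $f(x,\theta)=g(x,\psi(\theta))$ for a $C^1$ map $\psi:\Theta\to\Psi$ whose Jacobian has rank $m$ everywhere. We write $\nabla$ for Jacobians with respect to parameters, $A^+$ for the pseudoinverse, and $B_t$ for the open ball of radius $t$ about the origin.

We separate two sources of randomness. The outcome $\omega$ determines the data and the environment, and is held fixed throughout. The *seed* is private to the learning rule. We compare the run $(\theta_i)$ that uses $f$ and starts at $\theta_0$ with the run $(u_i)$ that uses $g$ and starts at $\psi(\theta_0)$. A *history*, $h$, lists the parameter vectors of a run so far. Its last entry is $\beta$, and $\psi(h)$ is defined entrywise.

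**Definition 1** (Exact Covariance). *A learning rule is covariant in law for $(f,g)$ if the sequences $(\psi(\theta_i))_{i\ge1}$ and $(u_i)_{i\ge1}$ have the same distribution. It is pathwise covariant for $(f,g)$ if these sequences are almost surely equal when the runs share a seed.*

Under covariance in law, the sequences of functions $f(\cdot,\theta_i)$ and $g(\cdot,u_i)$ have the same distribution. No statistical test can distinguish them, even if it knows the data and sees arbitrarily many runs.

**Definition 2** (Finite Learning Rule). *An evaluation at $\theta$ reports whether $\theta\in\Theta$ and, if so, returns $f(\cdot,\theta)$ and $\nabla f(\cdot,\theta)$. A learning rule is finite on $f$ if it accesses $f$ only through evaluations, and almost surely makes finitely many of them per step.*

Arithmetic is exact, and all choices made by a rule are measurable. Our method uses an evaluation only at inputs $x$ in the support of the measure that defines its metric.

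**Definition 3** (First-Order Covariant Directions). *Update directions $v_i(f,h,\omega)\in\mathbb R^n$, with step sizes included, are first-order covariant with respect to a set $\mathcal G$ if, whenever $g\in\mathcal G$ is congruent to $f$,*

$$\nabla\psi(\beta)\,v_i(f,h,\omega)=v_i(g,\psi(h),\omega).\tag{1}$$

The naturalized rules of [1] take the step $\beta+v_i$, where

$$v_i=l_i'-\beta+\int_{\mathcal X}(G^x)^+\frac{\partial f}{\partial\beta}(x,\beta)\,d\mu_i(x).$$

Here $l'$ is a first-order covariant rule, $\mu_i$ is a covariant signed measure, and $G^x$ integrates outer products of gradients against a covariant joint probability measure. Theorem 1 of [1] states that, if the matrices $G^x$ of $g$ have full rank, then the two sides of (1) agree after multiplication by $\nabla g(x,\psi(\beta))$, for every $x$. By the rank condition, this is equivalent to (1).

## 3 Making a Learning Rule Exactly Covariant

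Our method takes as input a first-order covariant direction and a measure with which to compare functions.

**Assumption 1.** *The directions $v_i$ are first-order covariant with respect to $\mathcal G$. There are probability measures $p_i$ on $\mathcal X$ such that, whenever $g\in\mathcal G$ is congruent to $f$, we have $p_i(f,h,\omega)=p_i(g,\psi(h),\omega)=:p$, the map $u\mapsto g(\cdot,u)$ is $C^1$ into $L^2(p;\mathbb R^k)$, and $\int\nabla g^\intercal\nabla g\,dp$ is positive definite at $\psi(\beta)$.*

The last condition follows from the rank condition of [1] if $p$ is the second marginal of one of the joint measures used there. Indeed, a vector annihilated by $\nabla g(y,\psi(\beta))$ for $p$-almost all $y$ lies in the kernel of the corresponding $G^x$. When $p$ has finite support, the $L^2$ condition is ordinary continuous differentiability. As in [1], the matrix for $f$ itself may be singular.

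Consider one step, with $v=v_i(f,h,\omega)$. Let $F(\theta):=f(\cdot,\theta)\in L^2(p;\mathbb R^k)$ and

$$J:=\nabla F(\beta),\qquad G:=J^*J,\qquad T:=\operatorname{range}J,\qquad V:=Jv,\qquad a:=\|V\|.$$

Thus $V$ is the intended change in the function, and $a$ is the *length* of the step. The space $T$ has dimension $m$. Let $P$ be the orthogonal projection onto it, and for $z\in T$ let

$$\vartheta(z):=\beta+J^+z,\qquad \Phi(z):=P\big(F(\vartheta(z))-F(\beta)\big).$$

Notice that $\Phi(0)=0$ and $\nabla\Phi(0)=I$. Solving $\Phi(z)=V$ would give the orthographic retraction [10]. We will instead make $\Phi(z)$ uniformly distributed near $V$. Projected maps with randomized targets are also used in randomize-then-optimize sampling [11], where the equation is solved numerically.

To select the correct branch of $\Phi^{-1}$, we restrict $z$ to a *window*, $\mathcal D$. The designer picks one of two:

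$$\mathcal D_{\rm local}:=\{z\in T:\vartheta(z)\in\Theta,\ \|z\|<4a\},$$

$$\mathcal D_{\rm global}:=\{z\in T:\vartheta(z)\in\Theta,\ \|F(\vartheta(z))-F(\beta)\|<4a\}.$$

**Definition 4** (Admissible Step). *A step is admissible if $a=0$, or if $\Phi$ maps $\mathcal D\cap\Phi^{-1}(B_{2a})$ diffeomorphically onto $B_{2a}\subset T$.*

The designer also picks an exponent $r>1$, which sets the noise level. Let

$$s:=\lfloor\log_2r\rfloor,\quad \gamma:=\min\{1,2^{s+1}-r\},\quad \varepsilon:=\min\{a,a^r\},\quad \kappa:=\min\{\tfrac1{2m},a^{\gamma/2}\}.$$

The new learning rule, $\hat l$, stays at $\beta$ if $a=0$. Otherwise, it identifies $T$ with $\mathbb R^m$ through an orthonormal basis and proceeds as follows.

1. Starting from $c=V$, perform $s$ Newton steps $c\leftarrow c-\nabla\Phi(c)^{-1}(\Phi(c)-V)$, skipping any that is undefined.
2. Apply the sampler of Section 4, with parameter $\kappa$, to the map
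$$\varphi(w):=\big(\Phi(c+\varepsilon w)-V\big)/\varepsilon\quad\text{on}\quad\{w:c+\varepsilon w\in\mathcal D\}.\tag{2}$$
3. With $W$ the output of the sampler, return $\theta_i:=\vartheta(c+\varepsilon W)$.

We count the evaluations made beyond those needed to form $v$, $p$, $F(\beta)$, and $J$. We call $F$ an *embedding* if it has an injective derivative and is a homeomorphism onto its image.

**Theorem 1.** *Suppose that Assumption 1 holds and that $g\in\mathcal G$ is congruent to $f$. For every $\omega$ and every $r>1$, the rule $\hat l$ has the following properties.*

**1) Exact covariance.** *Each admissible step almost surely uses finitely many evaluations. The two runs can be coupled so that $\psi(\theta_i)=u_i$ whenever the first $i$ steps of both are admissible. In particular, if all steps are almost surely admissible, then $\hat l$ is covariant in law for $(f,g)$.*

**2) Short steps are admissible.** *Fix $p$ and a compact set of base points $\beta$ at which Assumption 1 holds with this $p$. With the local window, there is an $a_0>0$ such that all steps from this set with $a<a_0$ are admissible. The same holds with the global window if $F$ is an embedding.*

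**3) One step size serves all reparameterizations.** *With the global window, if $\psi:\Theta\to\Psi$ is any $C^1$ diffeomorphism, then the step from $h$ is admissible for $f$ if and only if the step from $\psi(h)$ is admissible for $g$.*

**4) Accuracy and cost.** *Fix $\beta$ and $p$, suppose that part 2 applies to both $f$ and $g$, and let $a\to0$. For steps from $h$ and $\psi(h)$, uniformly over the seeds for which they halt,*

$$\theta_i=\beta+G^+Gv+o(a),\qquad\|\psi(\theta_i)-u_i\|=O(a^r).$$

*If $\nabla F$ is Lipschitz near $\beta$, then the expected number of evaluations is at most $\lfloor\log_2r\rfloor+1+O(a^{\gamma/2})$.*

**Proof.** *See Appendix A.* □

The projection $G^+G$ removes only a component of $v$ that has no first-order effect on $f$. So $\hat l$ follows the naturalized rule to first order, its one-step pathwise discrepancy has any prescribed order, and its discrepancy in law is zero. In particular, no discrepancy in law accumulates over a long run.

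The returned point is always one that has been evaluated. If $p$ does not change, then this evaluation also supplies $F(\beta)$ and $J$ for the next step. With $r<2$ and a Lipschitz derivative, exact covariance therefore costs $1+o(1)$ expected evaluations per step, where naturalization costs one.

## 4 Direct Sampling of the Update

Let $O\subseteq\mathbb R^m$ be open, and let $\varphi:O\to\mathbb R^m$ be a $C^1$ map that takes $\varphi^{-1}(B_1)$ diffeomorphically onto $B_1$. For $\varphi(W)$ to be uniform on $B_1$, we need $W$ to have the density

$$q(w):=\mathbf 1\{w\in O,\ \|\varphi(w)\|<1\}\,|\det\nabla\varphi(w)|\,/\operatorname{vol}B_1.$$

Ordinary rejection sampling would require a bound on $q$ and knowledge of where its mass lies. Under an unknown reparameterization we have neither. We therefore build a surrogate, $\hat\varphi$, that satisfies known bounds for *every* $\varphi$, and that equals $\varphi$ on the relevant region when $\varphi$ is well behaved. This is analogous to a local Lipschitz filter [13].

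For $j\ge0$, the *level-$j$ triangulation* [12] consists of the simplices whose vertices are obtained by starting at a point of $2^{-j}\mathbb Z^m$ and adding $2^{-j}$ to each coordinate once, in some order. Each level refines the previous one. Let $I_j$ denote piecewise affine interpolation at level $j$, with $I_{-1}:=0$. Let $E(w):=\varphi(w)-w$ on $O$ and $E(w):=0$ elsewhere.

Let $\Delta_j$ be the level-$j$ piecewise affine map whose value at each vertex is the projection of $I_jE-I_{j-1}E$ onto the closed ball of radius $\kappa4^{-j}/(4\sqrt m)$. Define

$$\hat\varphi(w):=w+\sum_{j\ge0}\Delta_j(w),\qquad \pi(w):=\mathbf 1\{\|\hat\varphi(w)\|<1\}\det\nabla\hat\varphi(w)\,/\operatorname{vol}B_1.$$

The sampler has three stages. All draws are independent, and $U$ and $U_0$ are uniform on $(0,1)$.

- **Propose.** Draw $U$ and a uniform $W_0\in B_{1+\kappa}$. Repeat until $\|\hat\varphi(W_0)\|<1$ and $U(1+\kappa)^m<\det\nabla\hat\varphi(W_0)$.
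- **Check.** Draw $U_0$. If $U_0\pi(W_0)<q(W_0)$, return $W_0$.
- **Correct.** Otherwise, draw $W_1,W_2,\dots$ from the standard normal density, $\mathcal N$, and return $W_t$ for the first $t$ with
$$\sum_{j=1}^t\frac{q(W_j)-\pi(W_j)}{\mathcal N(W_j)}>\frac{U_0\pi(W_0)-q(W_0)}{\mathcal N(W_0)}.\tag{3}$$

The infinite sum that defines $\hat\varphi$ is never computed. As in Devroye's series method [14], terms are added only until the error bounds in Property 3 below decide the comparison at hand. The correction stage adapts the extra head walk of Holroyd and Peres [15, Proposition 6], which builds on Liggett [16], and we claim no novelty for it. Such walks can have infinite expected length. The purpose of the surrogate is to ensure that, for a well-behaved $\varphi$, the walk is entered with probability *zero*.

**Theorem 2.** *For every such $\varphi$ and every $\kappa\in(0,1/(2m)]$, the sampler almost surely halts after finitely many evaluations of $\varphi$ and $\nabla\varphi$, and its output has density $q$. Suppose also that $Q:=[-2,2]^m\subseteq O$ and that, on $Q$,*

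$$\|\varphi(w)-w\|\le\frac{\kappa}{4\sqrt m}\qquad\text{and}\qquad\operatorname{Lip}(\nabla\varphi)\le\frac{\kappa}{8m^{3/2}}.\tag{4}$$

*Then the expected number of evaluations is at most $1+Cm^2\kappa$, where $C$ is an absolute constant.*

**Proof.** *See Appendix B.* □

## 5 The Non-Existence of More Strongly Covariant Finite Rules

Theorem 1 invites two questions. Can the runs be made to agree when they share a seed, for instance by using no noise? And can part 3 be extended from diffeomorphisms to redundant representations? The answer to both is no, for every model on $\mathbb R^m$ and even when higher derivatives are available.

**Theorem 3** (Limits of Finite Learning Rules). *Let $\Psi=\mathbb R^m$, let $g$ be $C^d$ in its parameters for some $d\ge1$, and let evaluations return all derivatives up to order $d$. Fix $\omega$ and start all runs at the origin. Suppose that a rule is finite on $g$ and satisfies one of the following conditions.*

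**1)** *For some $\eta>0$, it is finite and pathwise covariant for every $f=g(\cdot,\psi(\cdot))$ such that $\psi$ is a smooth diffeomorphism of $\mathbb R^m$, $\psi(0)=0$, and $\psi-\mathrm{id}$ and its first two derivatives are bounded by $\eta$.*

**2)** *It is finite and covariant in law for every $f=g(\cdot,\psi(\cdot))$ such that $\psi:\mathbb R^{m+1}\to\mathbb R^m$ is a smooth surjective submersion and $\psi(0)=0$.*

*Then the rule never moves: $u_i=0$ almost surely for all $i$.*

**Proof.** *See Appendix C.* □

The non-existence theorem of [1] concerns equality of second-order Taylor polynomials in one dimension. Theorem 3 concerns exact covariance itself.

## 6 Discussion and Conclusion

First, consider linear function approximation, where $g(x,u)$ is linear in $u\in\mathbb R^m$. Here $\Phi$ is the identity, so every step is admissible. By part 3 of Theorem 1, the rule $\hat l$ with the global window is covariant in law under every $C^1$ diffeomorphic reparameterization, for all step sizes and over an infinite horizon. This includes naturalized temporal-difference learning.

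Next, consider normal distributions with unknown mean and variance. Let $f$ be the log-density and let $p$ be uniform on three points. Three values determine a quadratic polynomial, and hence determine $(\mu,\sigma)$ smoothly, so $F$ is an embedding. On any compact set of distributions, one bound on the step length therefore gives exact covariance for $(\mu,\sigma)$, $(\mu,\sigma^2)$, $(\mu,\sigma^{20})$, and every other $C^1$ coordinate system.

Accelerated methods need care, because the extrapolated point $\beta+\lambda(\beta-\theta')$, with $\theta'$ an earlier iterate, depends on the parameterization. We treat extrapolation as a step of its own, with direction

$$v:=\lambda J^+\big(F(\beta)-F(\theta')\big)=\lambda G^+G(\beta-\theta')+o(\|\beta-\theta'\|).$$

This satisfies (1), since $\nabla\psi(\beta)J_f^+=J_g^+$. Theorem 1 then covers the whole accelerated run, including its extrapolations. See [17] for related work on natural gradients with momentum.

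The guarantees have limits. We promise nothing about inadmissible steps, and the rule does not test admissibility. When (4) fails, the number of evaluations is almost surely finite, but we do not bound its mean. The step length at which (4) starts to hold depends on the representation and the dimension. We also count evaluations only: like exact natural gradient methods, the rule uses dense linear algebra.

In summary, a small amount of noise turns first-order covariance into exact covariance in law, with an asymptotically negligible number of extra evaluations. Without noise, no finite rule that moves can be exactly covariant under all reparameterizations.

## References

[1] P. S. Thomas, C. Dann, and E. Brunskill. Decoupling learning rules from representations. arXiv:1706.03100, 2017.

[2] S. Amari. Natural gradient works efficiently in learning. *Neural Computation*, 1998.

[3] J. Martens. New insights and perspectives on the natural gradient method. *JMLR*, 2020.

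[4] J. van Oostrum, J. Müller, and N. Ay. Invariance properties of the natural gradient in overparametrised systems. arXiv:2206.15273, 2022.

[5] Y. Song, J. Song, and S. Ermon. Accelerating natural gradient with higher-order invariance. *ICML*, 2018.

[6] J. Liu and D. H. Zhang. Higher-order geometric updates for Levenberg-Marquardt method via Riemann normal coordinates. arXiv:2607.07623, 2026.

[7] Y. Ollivier, L. Arnold, A. Auger, and N. Hansen. Information-geometric optimization algorithms: A unifying picture via invariance principles. *JMLR*, 2017.

[8] Z. Zhang, Y. Wei, and Y. Sui. An invariant information geometric method for high-dimensional online optimization. arXiv:2401.01579, 2024.

[9] A. Beskos and G. O. Roberts. Exact simulation of diffusions. *Annals of Applied Probability*, 2005.

[10] P.-A. Absil and J. Malick. Projection-like retractions on matrix manifolds. *SIAM J. Optimization*, 2012.

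[11] J. M. Bardsley, A. Solonen, H. Haario, and M. Laine. Randomize-then-optimize: A method for sampling from posterior distributions in nonlinear inverse problems. *SIAM J. Scientific Computing*, 2014.

[12] H. Freudenthal. Simplizialzerlegungen von beschränkter Flachheit. *Annals of Mathematics*, 1942.

[13] M. Jha and S. Raskhodnikova. Testing and reconstruction of Lipschitz functions with applications to data privacy. *SIAM J. Computing*, 2013.

[14] L. Devroye. *Non-Uniform Random Variate Generation*. Springer, 1986.

[15] A. E. Holroyd and Y. Peres. Extra heads and invariant allocations. *Annals of Probability*, 2005.

[16] T. M. Liggett. Tagged particle distributions or how to choose a head at random. In *In and Out of Equilibrium*. Birkhäuser, 2002.

[17] A. Nouy and A. Somacal. Natural gradient descent with momentum. arXiv:2604.15554, 2026.

[18] K. L. Chung and W. H. J. Fuchs. On the distribution of values of sums of random variables. *Memoirs of the AMS*, 1951.

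# A Proof of Theorem 1

We use Theorem 2, whose proof is independent of this appendix, together with two properties. Subscripts $f$ and $g$ indicate the representation.

**Property 1** (One Step). *If the steps from $h$ with $f$ and from $\psi(h)$ with $g$ are admissible, then both halt almost surely, and $\psi(\theta_i)$ and $u_i$ have the same distribution.*

*Proof.* Both steps use the same $p$. We have $F_f=F_g\circ\psi$ and $J_f=J_g\nabla\psi(\beta)$, where $J_g$ is injective and $\nabla\psi(\beta)$ is surjective. So the two steps have the same $T$ and $P$. By (1) they also have the same $V$, $a$, and $\varepsilon$. The case $a=0$ is immediate, so let $a>0$.

The ball $V+B_\varepsilon$ lies in $B_{2a}$. Hence admissibility implies that (2) satisfies the hypothesis of Theorem 2, whatever the value of $c$. Each step therefore halts almost surely and returns $\vartheta(\Phi^{-1}(Y))$, where $Y$ is uniform on $V+B_\varepsilon$ and $\Phi^{-1}$ is the inverse from Definition 4.

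It remains to show that the continuous maps

$$R_f:=\psi\circ\vartheta_f\circ\Phi_f^{-1}\qquad\text{and}\qquad R_g:=\vartheta_g\circ\Phi_g^{-1}$$

agree on $B_{2a}$. Let $\Pi(u):=P(F_g(u)-F_g(\psi(\beta)))$. Then $\Pi\circ R_f=\Pi\circ R_g=\mathrm{id}$ and $R_f(0)=R_g(0)=\psi(\beta)$. Differentiating shows that $\nabla\Pi(R_g(y))$ is a surjection between $m$-dimensional spaces. So $\Pi$ is injective near each $R_g(y)$, and the set where $R_f=R_g$ is open. This set is also closed and nonempty, and $B_{2a}$ is connected. □

**Property 2** (Short Steps). *Let $\delta>0$ be such that, for all $z\in B_\delta$ and $z'\in T$,*

$$\vartheta(z)\in\Theta\quad\text{and}\quad\|\nabla F(\vartheta(z))J^+z'-z'\|\le\tfrac14\|z'\|.\tag{5}$$

*If $0<4a\le\delta$ and $\mathcal D\subseteq B_\delta$, then $B_{3a}\subseteq\mathcal D$, the step is admissible, and $\Phi^{-1}$ is $\frac43$-Lipschitz.*

*Proof.* By (5), $\|F(\vartheta(z))-F(\beta)\|\le\frac54\|z\|$ on $B_\delta$, so both windows contain $B_{3a}$. Also $\|\nabla\Phi-I\|\le\frac14$ on $B_\delta$. Thus $\nabla\Phi$ is invertible there, and $\|\Phi(z)-\Phi(z')\|\ge\frac34\|z-z'\|$. For $y\in B_{2a}$, the map $z\mapsto y+z-\Phi(z)$ is a contraction of the closed ball of radius $\frac43\|y\|<3a$ into itself. Its fixed point is a preimage of $y$ in $\mathcal D$. □

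**Part 1.** Generate the run with $f$. As long as the histories correspond under $\psi$ and both steps are admissible, set $u_i:=\psi(\theta_i)$. After that, continue the run with $g$ using a fresh seed. By Property 1, the conditional distribution of $u_i$ given the joint past is always the one that $\hat l$ prescribes for $g$. This is the required coupling.

**Part 2.** Let $K$ be the compact set. On $K$, the operator $J$ is continuous in $\beta$ and has rank $m$, so $\|J\|$ and $\|J^+\|$ are bounded. Also, $\nabla F$ is uniformly continuous on a compact neighborhood of $K$. Since $JJ^+z'=z'$ for $z'\in T$, a single $\delta$ satisfies (5) for all $\beta\in K$. For the local window, Property 2 applies with $a_0=\delta/4$.

Now let $F$ be an embedding. If $\beta_j\in K$ and $\|F(\theta_j)-F(\beta_j)\|\to0$, then $\|\theta_j-\beta_j\|\to0$. This follows by passing to subsequences along which $\beta_j$ converges and using the continuity of $F^{-1}$. Since $z=J(\vartheta(z)-\beta)$, we get $\mathcal D_{\rm global}\subseteq B_\delta$ for all small $a$, uniformly on $K$. Property 2 applies again.

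**Part 3.** Here $n=m$, so $\vartheta_f$ and $\vartheta_g$ are affine bijections from $T$ to $\mathbb R^m$. The diffeomorphism $\vartheta_g^{-1}\circ\psi\circ\vartheta_f$ takes the global window of $f$ onto that of $g$, and composing it with $\Phi_g$ gives $\Phi_f$. So Definition 4 holds for one exactly when it holds for the other.

**Part 4.** The sampler only returns points at which $q>0$. This is clear in the check stage. In the correction stage, the right side of (3) is nonnegative, so the last summand must be positive. Hence the step always returns $\vartheta(\Phi^{-1}(Y))$ for some $Y$ with $\|Y-V\|<\varepsilon=o(a)$.

By Property 2 and $\nabla\Phi(0)=I$, we have $\Phi^{-1}(Y)=V+o(a)$. Since $J^+V=G^+Gv$, the first estimate follows. For the second, Properties 1 and 2 give

$$\|\psi(\theta_i)-u_i\|=\|R_g(Y)-R_g(Y')\|\le\tfrac83\|J_g^+\|\,\varepsilon$$

for some $Y,Y'\in V+B_\varepsilon$.

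Finally, suppose that $\nabla F$, and hence $\nabla\Phi$, is Lipschitz near the base point. The initial Newton residual is $\Phi(V)-V=O(a^2)$. For small $a$, each Newton step moves $c$ by at most $\frac43$ times the residual and, by Taylor's theorem, squares the residual up to a constant factor. After $s$ steps,

$$c=V+O(a^2),\qquad\Phi(c)-V=O\big(a^{2^{s+1}}\big).$$

So $c+\varepsilon Q\subseteq B_{3a}\subseteq\mathcal D$ for small $a$. On $Q$ we have $\operatorname{Lip}(\nabla\varphi)=O(\varepsilon)$ and

$$\varphi(w)-w=\frac{\Phi(c)-V}{\varepsilon}+\int_0^1\big(\nabla\Phi(c+t\varepsilon w)-I\big)w\,dt=O(a^\gamma).$$

Both quantities are $o(\kappa)$, so (4) holds for small $a$. By Theorem 2, the expected number of evaluations is at most $s+1+Cm^2a^{\gamma/2}$. □

# B Proof of Theorem 2

We use the bounds $(1+\kappa)^m\le\sqrt e<2$ and $(1-\kappa)^m\ge\frac12$.

**Property 3** (Surrogate). *The map $\hat\varphi$ is a bi-Lipschitz bijection of $\mathbb R^m$, and $\pi$ is a probability density supported in $B_{1+\kappa}$. For almost every $w$, levels $0,\dots,j-1$ determine $\hat\varphi(w)$ to within $\kappa2^{-j}$ and $\det\nabla\hat\varphi(w)$ to within $2m\kappa2^{-j}$. Each level costs at most $m+1$ evaluations.*

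*Proof.* Inside a level-$j$ simplex, each column of $\nabla\Delta_j$ is $2^j$ times a difference of two vertex values. Hence

$$\operatorname{Lip}(\Delta_j)\le\sqrt m\cdot2^j\cdot\frac{2\kappa4^{-j}}{4\sqrt m}=\kappa2^{-j-1},\qquad\sup\|\Delta_j\|\le\kappa2^{-j-1}.$$

So $\hat\varphi-\mathrm{id}$ is bounded by $\kappa$ and is $\kappa$-Lipschitz. By the contraction principle, $\hat\varphi$ is a bi-Lipschitz bijection.

Outside the null set formed by the simplex boundaries of all levels, the series can be differentiated term by term, because the Lipschitz constants are summable. The derivative is within $\kappa$ of $I$, so its determinant lies in $[(1-\kappa)^m,(1+\kappa)^m]$. The change of variables formula for bi-Lipschitz maps now gives the claim about $\pi$.

The tails of the series and of its derivative, from level $j$ on, are at most $\kappa2^{-j}$. For matrices of norm at most $1+\kappa$, replacing one column at a time gives

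$$|\det A-\det A'|\le m(1+\kappa)^{m-1}\|A-A'\|.$$

This proves the error bounds. Lastly, $\Delta_j$ near $w$ is determined by the values of $E$ at the vertices of the simplices of levels $j$ and $j-1$ that contain $w$. The latter have already been evaluated. □

**Property 4** (Correction). *If $W_0$ has density $\pi$, then the check and correction stages almost surely return a point, and this point has density $q$.*

*Proof.* The argument is a mass transport computation, as in [15]. The check stage contributes the sub-density $\min\{\pi,q\}$ to the output. We show that the correction stage contributes $(q-\pi)_+$.

Let $\xi:=(q-\pi)/\mathcal N$, which is integrable and has mean zero under $\mathcal N$. Let $y$ be the right side of (3). Changing variables from $U_0$ to $y$ shows that, on the event that the check fails, $(W_0,y)$ has the sub-density $\mathcal N(w)\mathbf 1\{0\le y<-\xi(w)\}$.

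Let $Z_0,Z_1,\dots$ be independent with density $\mathcal N$, and let $S_t:=\sum_{j=1}^t\xi(Z_j)$, with $S_0=0$. The probability of returning a point of a Borel set $A$ at time $t\ge1$ is then

$$\mathbb E\int\mathbf 1\big\{Z_t\in A,\ \ S_j\le y\text{ for }0\le j<t,\ \ y<S_t,\ \ y<-\xi(Z_0)\big\}\,dy.$$

Substitute $x=S_t-y$. The inequalities become $x>0$, $S_t-S_j\ge x$ for $0\le j<t$, and $S_t+\xi(Z_0)<x$. Now relabel $(Z_t,\dots,Z_0)$ as $(Z_1,\dots,Z_{t+1})$, which preserves the joint distribution. With $\tau_x:=\min\{j\ge1:S_j<x\}$, the probability becomes

$$\mathbb E\int_0^\infty\mathbf 1\{Z_1\in A,\ \tau_x=t+1\}\,dx.$$

A real random walk with integrable mean-zero increments almost surely returns to every neighborhood of zero [18]. So $\tau_x<\infty$ almost surely for each $x>0$. Also, $\tau_x\ge2$ if and only if $x\le\xi(Z_1)$. Summing over $t\ge1$ gives

$$\mathbb E\big[\mathbf 1\{Z_1\in A\}\,\xi(Z_1)_+\big]=\int_A(q-\pi)_+.$$

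The two contributions add up to $q$, which has total mass one. □

**Exactness.** One trial of the proposal stage accepts with sub-density $(1+\kappa)^{-2m}\pi$. So this stage takes $(1+\kappa)^{2m}\le e$ trials on average, and $W_0$ has density $\pi$. Property 4 gives the distribution of the output.

The set $\{w:\|\hat\varphi(w)\|=1\}$ is null, because $\hat\varphi$ is bi-Lipschitz. Every other comparison contains an independent uniform variable with a nonzero coefficient. So ties have probability zero, and by Property 3 every comparison is almost surely decided after finitely many levels.

**Cost.** Assume (4). We first show that the projections in the definition of $\Delta_j$ have no effect on $Q$, which is a union of simplices at every level. At level $0$, this is the first inequality in (4). For $j\ge1$, a level-$(j-1)$ simplex has squared diameter $m4^{1-j}$. Expanding $E$ about $w\in Q$ and averaging over the vertices with barycentric weights cancels the linear terms, so

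$$\|E(w)-I_{j-1}E(w)\|\le\frac12\cdot\frac{\kappa}{8m^{3/2}}\cdot m4^{1-j}=\frac{\kappa4^{-j}}{4\sqrt m}.$$

Hence $\Delta_j=I_jE-I_{j-1}E$ on $Q$. The series telescopes, and $\hat\varphi=\varphi$ on $Q\supseteq B_{1+\kappa}$. Thus $q(W_0)=\pi(W_0)$ almost surely, and the correction stage is almost surely not entered.

Computing $q(W_0)$ takes one evaluation. Any comparison consults level $j$ only if its two sides differ by at most twice the error bound of Property 3. For each of the three remaining comparisons, this has probability $O(m\kappa2^{-j})$, with an absolute constant:

- In a proposal trial, $\hat\varphi(W_0)$ has density at most $2/\operatorname{vol}B_1$. The shell $\{y:|\|y\|-1|\le2\kappa2^{-j}\}$ has volume $O(m\kappa2^{-j})\operatorname{vol}B_1$, since $2\kappa\le1/m$.
- In the determinant test, $U$ must lie in an interval of length at most $8m\kappa2^{-j}$ that is determined by $W_0$.
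- In the check stage, $\|\hat\varphi(W_0)\|<1$ is already known and $\det\nabla\hat\varphi(W_0)\ge\frac12$. So $U_0$ must lie in such an interval of length at most $16m\kappa2^{-j}$.

Summing over $j\ge0$, each comparison costs $O(m^2\kappa)$ evaluations on average. Wald's identity, applied to the independent proposal trials, gives the total $1+Cm^2\kappa$. □

# C Proof of Theorem 3

Fix $i$ and regard the first $i$ steps as one algorithm, with output $\theta_i$. The *jet* of a map at a point is the list of its partial derivatives of orders $0,\dots,d$. Since $g$ is fixed, the jet of $\psi$ determines that of $f$, so we may answer each query with the jet of $\psi$. We may assume that the algorithm first queries the origin, that it queries its output, and that it continues with fresh dummy queries after halting.

We will run the algorithm on a random reparameterization. Let $(\lambda_j)_{j\ge1}$ be dense in the unit ball of $\mathbb R^m$. Let $Y:=\mathrm{id}+H$, where the $m$ coordinates of $H$ are independent copies of

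$$w\mapsto\sigma\sum_{j\ge1}2^{-j}\big(N_j\sin\langle\lambda_j,w\rangle+N_j'(\cos\langle\lambda_j,w\rangle-1)\big),$$

and the $N_j,N'_j$ are independent standard normal variables, independent of the seed. Then $Y$ is almost surely smooth, and $Y(0)=0$.

Let $\mathcal E$ be the event that $H$ and its first two derivatives are bounded by $\min\{\eta,\frac12\}$, taking $\eta=1$ in part 2. On $\mathcal E$, the map $Y$ is a diffeomorphism of $\mathbb R^m$. Moreover, $\Pr(\mathcal E)\to1$ as $\sigma\to0$.

**Property 5** (Answers Have a Density). *Fix the seed. Suppose that an algorithm receives the jets of $Y$ at $w_0=0$ and at $N$ further distinct, adaptively chosen points. Let $\mathbf y$ list the answers, omitting the value $Y(0)$, and let $\mathbf w(\mathbf y)$ list the points chosen in response to them. Then $\mathbf y$ has the density $\mathcal N_{\mathbf w(\mathbf y)}(\mathbf y)$, where $\mathcal N_{\mathbf w}$ is the Gaussian density of the answers at fixed points $\mathbf w$.*

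*Proof.* We first check that the answers at fixed distinct points form a nondegenerate Gaussian vector. It suffices to treat one coordinate of $H$. A linear combination of the listed derivatives that has zero variance annihilates $e^{\mathrm i\langle\lambda_j,\cdot\rangle}-1$ for all $j$. By density and analyticity,

$$\sum_{l=0}^NP_l(\lambda)e^{\mathrm i\langle\lambda,w_l\rangle}=\sum_{l=1}^NP_l(0)\quad\text{for all }\lambda\in\mathbb R^m,$$

where the polynomial $P_l$ encodes the coefficients at $w_l$, and $P_0(0)=0$. Distinct exponentials are linearly independent over polynomials. So $P_l=0$ for $l\ge1$, and then $P_0=0$.

Each adaptive query is a function of the earlier answers. By induction, the conditional distribution of $Y$ given these answers is therefore the Gaussian conditional distribution computed as if the query points were fixed. Multiplying the successive conditional densities gives the formula. □

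**Part 1.** Choose $\sigma>0$ with $\Pr(\mathcal E)>0$. The seed determines $u_i$. For a seed with $u_i\ne0$, Property 5 shows that almost surely no queried point $w$ has $Y(w)=u_i$. However, pathwise covariance and Fubini's theorem give $Y(\theta_i)=u_i$ almost surely on $\mathcal E$, and $\theta_i$ is queried. Hence $\Pr(\mathcal E)\Pr(u_i\ne0)=0$.

**Part 2.** Let $\nu$ be the distribution of the first coordinate of $u_i$. We show that $\nu(\{0\})=1$; the same argument applies to the other coordinates. The plan is to build a submersion on which the algorithm behaves almost as it does on $Y$, although its output nearly always misses a fixed fraction of the mass of $\nu$ away from zero.

*The unperturbed run.* Fix $\zeta>0$, and choose $\sigma$ with $\Pr(\mathcal E)>1-\zeta$. Run the algorithm on $\psi_0(w,t):=Y(w)$, which is a surjective submersion on $\mathcal E$. Answers depend only on $w$, so we count only queries with a new $w$. Choose $N$ such that, with probability greater than $1-2\zeta$, the algorithm halts within $N$ such queries after the origin.

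*An auxiliary run.* Let $\delta>0$, and let $b'_1,\dots,b'_N$ be independent fair bits. Run the algorithm again, but add $\delta b'_l$ to the reported value of the first coordinate, $Y_1$, at the $l$th new point. For each seed, Property 5 shows that the reported answers have the density

$$2^{-N}\sum_{b'\in\{0,1\}^N}\mathcal N_{\mathbf w(\mathbf y)}(\mathbf y-\delta b'),$$

where $b'$ is placed in the affected entries. As $\delta\to0$, this converges pointwise to the unperturbed density. By Scheffé's lemma, the joint distribution of the seed and the answers converges in total variation.

So, for all small $\delta$, the following holds with probability greater than $1-3\zeta$: the auxiliary run halts within $N$ queries, and its $N+1$ reported values of $Y_1$, including $Y_1(0)=0$, differ pairwise by more than $2\delta$. On this event, the true values lie in distinct cells

$$C_j:=\big[(j-\tfrac12)\delta,(j+\tfrac12)\delta\big),\qquad j\in\mathbb Z.$$

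Almost surely, no true value is a cell endpoint. Let $\Gamma$ be the set of points at distance at most $\delta'$ from an endpoint. For sufficiently small $\delta'\in(0,\delta/4)$, the event $\mathcal A$ that all of the above holds and no true value lies in $\Gamma$ has probability greater than $1-4\zeta$.

*A submersion that produces these answers.* Let $b_0:=0$, let $(b_j)_{j\ne0}$ be independent fair bits, and define $\rho(y):=y+\delta b_j$ for $y\in C_j$. Let $\tilde\rho$ be a smooth function that equals $\rho$ at distance more than $\delta'/2$ from the endpoints. Let $\chi\ge0$ be smooth, zero outside $\Gamma$, and positive at distance at most $\delta'/2$ from the endpoints. Define

$$\psi_1(w,t):=\big(\tilde\rho(Y_1(w))+t\chi(Y_1(w)),\ Y_2(w),\dots,Y_m(w)\big).$$

On $\mathcal E$, we can use $(Y(w),t)$ as coordinates. Where $\chi>0$, the first component has a nonzero derivative in $t$. Where $\chi=0$, we have $\chi'=0$ and $\tilde\rho'=1$, so its derivative in $Y_1$ is one. Thus $\psi_1$ is a submersion. Varying $t$ where $\chi>0$ shows that it is surjective, and $\psi_1(0)=0$. If $Y_1(w)\in C_j\setminus\Gamma$, then the jet of $\psi_1$ at $(w,t)$ is that of $\psi_0$, with $\delta b_j$ added to the first value.

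Couple the bits as follows. When the $l$th auxiliary query is the first whose true value lies in a cell $C_j$ with $j\ne0$, set $b_j:=b_l'$. Give the remaining nonzero cells fresh bits. The $l$th query is chosen before $b'_l$ is used, so the $b_j$ are still independent fair bits, independent of $Y$ and the seed.

On $\mathcal A\cap\mathcal E$, the run on $\psi_1$ coincides with the auxiliary run, and the first coordinate of $\psi_1(\theta_i)$ lies in $\rho(\mathbb R)$. Given $Y$ and $(b_j)$, on $\mathcal E$, covariance in law says that this coordinate has distribution $\nu$. Therefore

$$1-5\zeta\le\mathbb E\,\nu(\rho(\mathbb R)).$$

On the other hand, $\rho(\mathbb R)$ misses $C_j$ whenever $b_j=1$ and $b_{j-1}=0$. For every $j\ne0$, this has probability at least $\frac14$. Hence

$$\mathbb E\,\nu(\rho(\mathbb R))\le1-\tfrac14\nu(\mathbb R\setminus C_0),$$

and so $\nu(\mathbb R\setminus C_0)\le20\zeta$. Letting $\delta\to0$ and then $\zeta\to0$ gives $\nu(\{0\})=1$. □
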